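\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Xgoal}{\X_{\mathrm{goal}}}
\newcommand{\xinit}{x_{\mathrm{init}}}
\newcommand{\yinit}{y_{\mathrm{init}}}
\newcommand{\ynew}{y_{\mathrm{new}}}
\newcommand{\cmax}{c_{\max}}
\newcommand{\Tprop}{T_{\mathrm{prop}}}
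\newcommand{\cost}{\textup{\textsc{cost}}}
\newcommand{\step}{\textup{\textsc{step}}}
\newcommand{\rrt}{\textup{\texttt{RRT}}\xspace}
\newcommand{\aorrt}{\textup{\texttt{AO-RRT}}\xspace}
\newcommand{\sieve}{\textup{\texttt{SIEVE}}\xspace}
\newcommand{\aosieve}{\textup{\texttt{AO-SIEVE}}\xspace}

\title{Kinodynamic Planning in the State-Cost Space without Choosing a Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forward-propagation planners such as AO-RRT use a distance function to decide which vertex to extend, and their speed depends on how well it suits the problem. We give a planner that instead receives a finite family $\cH$ of candidate regions of the state-cost space, for instance all ellipsoids on a grid. Suppose that an unknown chain of these regions leads to the goal, and that a random propagation advances along it with probability at least $p$, even after any set of relative volume below $\sigma$ is removed. Then $\tilde O(\log|\cH|/(p\sigma))$ propagations suffice. The bound requires no continuity of the dynamics, is independent of the length of the chain, and is nearly optimal in the worst case over black-box simulators. For Lipschitz systems with a convex control set we obtain a planner that has no metric weights and is asymptotically optimal with respect to robust trajectories with piecewise-constant control. On an obstacle-free minimum-time problem in any fixed dimension $d$, its error after $k$ propagations is $O(k^{-1/4}\log k)$. On the same problem the error of AO-RRT, with any fixed positive weights, exceeds $k^{-2/d}$ with probability tending to one. These are bounds on propagations and not on running time: the bookkeeping is polynomial in the numbers of regions and grid cells.
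\end{abstract}

\section{Introduction}

In \emph{kinodynamic motion planning} a robot must reach a goal without collisions while obeying its equations of motion,
\begin{equation}
\dot x=f(x,u),\qquad x\in\X\subset\dR^d,\quad u\in\U\subset\dR^D.
\label{eq:dyn}
\end{equation}
A solution is a trajectory $\pi$ of \eqref{eq:dyn} that starts at $\xinit$, remains in the free space $\F\subseteq\X$, and ends in $\Xgoal$. In the \emph{optimal} version of the problem we also wish to minimize
\begin{equation}
\cost(\pi)=\int g(\pi(t),u(t))\,dt,\qquad g\ge0.
\label{eq:cost}
\end{equation}

The asymptotically optimal (AO) planners of Karaman and Frazzoli~\cite{KF11} connect pairs of states exactly, which is rarely possible for systems with dynamics. Li et al.~\cite{LLB16} showed that forward propagation of random controls is enough. Hauser and Zhou~\cite{HZ16} proposed appending the accumulated cost to the state and running a feasible planner, such as \rrt~\cite{LK01}, in the resulting \emph{state-cost space}. Kleinbort et al.~\cite{K20} proved that the single-tree form of this method, \aorrt, is AO when $f$ and $g$ are Lipschitz.

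\aorrt extends the vertex nearest to a random sample under the squared distance
\begin{equation}
w_x\|x-x'\|^2+w_c(c-c')^2 .
\label{eq:dist}
\end{equation}
Kleinbort et al.\ report that its performance is sensitive to the weights, and they ask for a way to set them automatically. They also ask for a better understanding of hybrids, which alternate between several selection rules, and whether non-uniform sampling can speed up convergence.

The first question is an instance of an old difficulty with \rrt~\cite{LK01,CL01}. A good metric must separate vertices with different prospects and identify those that are interchangeable. Which differences matter depends on the dynamics, the obstacles and the cost, and it can change along the solution. Metrics derived from linearized dynamics~\cite{GT10} and projections of the state space~\cite{SK12} are widely used remedies. One can also alternate among candidate metrics, as Multi-Heuristic A*~\cite{MHA16} does with heuristics. This divides the budget by the number of candidates, which is enormous once their orientations are unknown.

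The existing guarantees reflect this difficulty. The proofs in~\cite{K20,K19} follow a chain of small Euclidean balls, so a tolerance of $\eps$ in one direction is paid for in every direction. The recent finite-sample bounds of Deshpande and How~\cite{DH26} for flat systems also have the state dimension in the exponent. The analysis of Hsu et al.~\cite{HKLR02} depends on volumes rather than radii, but assumes an ideal sampler of the reachable set.

\subsection{Contribution}

We replace the metric by a \emph{dictionary} $\cH$ of regions, which may contain the balls of all candidate metrics. Our planner, \sieve, keeps a score for each region that contains no vertex, and uses the scores to decide which new vertices to extend. Write $\ell=\log_2(2|\cH|)$. We prove the following.

\begin{enumerate}
\item Suppose that $\cH$ contains a $(p,\sigma)$-\emph{funnel}: a chain of regions leading to the goal, along which a random step advances with probability at least $p$ even when any set of mass below $\sigma$ is forbidden. Then $O(\frac{\ell}{p\sigma}\log\frac{2\ell}{\sigma})$ propagations suffice with constant probability, for any measurable dynamics and any length of the chain (Theorem~\ref{thm:main}).

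\item An anytime version with no weights, \aosieve, is AO for Lipschitz systems with a convex control set, in the sense of~\cite{K20}. Suppose further that, in some unknown linear coordinates, the cost is governed by a subsystem and the other coordinates are velocity-controlled. Then the exponent of convergence to a given piecewise-constant solution depends only on the dimensions of that subsystem (Theorem~\ref{thm:ao}).

\item For small $p$ and $\sigma$ and for $\ell\ge2\log_2(1/\sigma)$, every planner that grows a tree with a black-box simulator needs $\Omega(\ell/(p\sigma\log\ell))$ propagations in the worst case (Theorem~\ref{thm:lower}).

\item On a minimum-time problem without obstacles, \aosieve converges with an exponent independent of $d$, and \aorrt does not for any fixed positive weights (Theorem~\ref{thm:sep}).
\end{enumerate}

For comparison, suppose that \rrt is handed a metric in which $m$ balls of relative volume $v$ form a suitable chain. The ball-to-ball argument then bounds its iterations by about $m/(pv)$. If successful steps spread evenly over a constant fraction of each ball, then $\sigma=\Theta(v)$. In that case Theorem~\ref{thm:main} gives the same dependence on $p$ and $v$ without knowing the metric, which may even differ from ball to ball. All these results count propagations. Running time is discussed in Section~\ref{sec:practical}.

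Several ingredients have precedents. Funnels are a variant of the attraction sequences of~\cite{LK01}. Barraquand and Latombe~\cite{BL93} keep one vertex per grid cell, and novelty pruning~\cite{LG12} keeps the first vertex in each region of a family, which can mean $|\cH|$ vertices. Our scores adapt the multiplicative updates used for hitting sets and online set cover~\cite{BG95,A09}. The condition on $\sigma$ resembles smoothness in online learning~\cite{HRS21}. The closest results we know of are due to Mhammedi et al.~\cite{MFR24}, for reinforcement learning with resets. Their bounds are logarithmic in the size of a function class, which must contain the optimal value function, and they assume coverability of the whole process. We assume nothing outside one funnel.

Section~\ref{sec:alg} presents the algorithm and Section~\ref{sec:theory} analyzes it. Section~\ref{sec:practical} treats running time and hybrids, Section~\ref{sec:compare} contains the comparison with \aorrt, and Section~\ref{sec:discussion} lists open problems.

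\section{The SIEVE algorithm}
\label{sec:alg}

Let $\X$ be a box and let $\cmax$ be an upper bound on the costs of interest. The state-cost space is $\Y=\X\times[0,\cmax]$, and the root of the tree is $\yinit=(\xinit,0)$. An \emph{input} $\omega=(u,t)$ is drawn uniformly from $\Omega=\U\times[0,\Tprop]$. The procedure $\step(y,\omega)$ applies the control $u$ for time $t$ from $y$ and returns the resulting state and accumulated cost. It returns $\bot$ if the motion leaves $\F$ or the cost exceeds $\cmax$. One call is one \emph{propagation}. A point is \emph{reachable} if finitely many steps produce it from $\yinit$.

\begin{definition}
A \emph{dictionary} $\D=(\cP,\lambda,\cH)$ consists of a finite partition $\cP$ of $\Y$ into measurable \emph{cells}, nonnegative masses $\lambda(P)$ of the cells that sum to one, and a nonempty family $\cH$ of unions of cells, called \emph{shapes}. We put $\ell=\log_2(2|\cH|)$.
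\end{definition}

Algorithm~\ref{alg:sieve} receives a dictionary, a vertex budget $R\ge1$, and a number $N$ of trials per vertex. Each cell is either open or closed. A new vertex is \emph{kept} exactly when it falls in an open cell. The root, which we do not count as kept, and every kept vertex are \emph{expanded} by $N$ random propagations.

Each shape $K$ carries a score $\psi(K)$, which drops to zero once $K$ contains a kept vertex. The \emph{load} of a cell $P$ is
\[
\phi(P)=\sum_{K\in\cH,\;K\supseteq P}\psi(K).
\]
The procedure \textsc{close} gives up on small cells whose load is below one. Every shape that loses a cell in this way has its score raised, which protects its remaining cells. A single kept vertex can therefore close many cells, including distant ones.

\begin{algorithm}[t]
\caption{$\sieve(\D,R,N)$}
\label{alg:sieve}
\begin{algorithmic}[1]
\State open all cells; $\psi(K)\gets1/|\cH|$ for all $K\in\cH$
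\State initialize the tree and a queue $Q$ with $\yinit$; \textsc{close}()
\While{$Q$ is not empty}
 \State remove a vertex $y$ from $Q$
 \For{$i=1$ to $N$}
  \State draw $\omega$ from $\Omega$; $\ynew\gets\step(y,\omega)$
  \If{$\ynew=\bot$} continue \EndIf
  \If{$\ynew$ is in the goal} record the solution \EndIf
  \If{the cell of $\ynew$ is open}
   \State add $\ynew$ to the tree and to $Q$; close its cell
   \State $\psi(K)\gets0$ for all $K\ni\ynew$; \textsc{close}()
  \EndIf
 \EndFor
\EndWhile
\State \Return the cheapest recorded solution
\Statex
\Procedure{close}{}
\While{an open cell $P$ has $R\lambda(P)\le1$, $\phi(P)<1$}
 \State close $P$
 \State $\psi(K)\gets(1+R\lambda(P))\,\psi(K)$ for all $K\supseteq P$
\EndWhile
\EndProcedure
\end{algorithmic}
\end{algorithm}

Our default is the \emph{quadric dictionary} $\E_r$, for $r\ge1$. Its cells form a grid with $2^r$ equal intervals on each axis of $\Y$, and they have equal mass. Each polynomial of degree at most two defines a shape, namely the union of the cells at whose centers it is nonpositive. Thus $\E_r$ contains the grid version of every ball of every quadratic metric. These polynomials form a vector space of dimension $\binom{d+3}{2}$. The Sauer--Shelah lemma~\cite[Ch.~10]{Mat02} therefore gives $|\cH|\le(|\cP|+1)^{\binom{d+3}{2}}$, and hence
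\begin{equation}
\ell=O(d^3r).
\label{eq:ell}
\end{equation}

The anytime planner \aosieve works in stages $s=1,2,\dots$. Stage $s$ runs $\sieve(\E_r,2^j,2^{s-j})$ for all $r,j\in\{1,\dots,s\}$. We write $\pi_k$ for the best solution found in the first $k$ propagations, with $\cost(\pi_k)=\infty$ if there is none.

\section{Theoretical properties of SIEVE}
\label{sec:theory}

We first state the assumptions and the three theorems of this section. Section~\ref{sec:closing} establishes two deterministic properties of the closing rule, and the proofs of the theorems follow. Norms are Euclidean unless marked otherwise, and $\log$ has base two.

\begin{definition}
\label{def:funnel}
Let $p,\sigma\in(0,1]$. A $(p,\sigma)$-\emph{funnel of cost} $\bar c$ in $\D$ is a sequence $K_0,\dots,K_m$ with $K_0=\{\yinit\}$, $K_1,\dots,K_{m-1}\in\cH$ and $K_m=\Xgoal\times[0,\bar c]$, such that
\begin{equation}
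\Pr_\omega[\step(y,\omega)\in K_{i+1}\setminus Z]\ge p
\label{eq:funnel}
\end{equation}
for every $i<m$, every reachable $y\in K_i$, and every union $Z$ of cells with $\lambda(Z)<\sigma$. For $i=m-1$ we require \eqref{eq:funnel} only for $Z=\emptyset$.
\end{definition}

The parameter $\sigma$ measures how widely the successful steps are spread. If $\sigma$ is at most the smallest mass of a cell, then $Z$ is empty and \eqref{eq:funnel} is the usual ball-to-ball condition. Larger values of $\sigma$ come from bounds on the density.

\begin{observation}
\label{obs}
Suppose that a set of inputs of probability at least $2p$ leads from $y$ into $K_{i+1}$, and that those among them leading to any one cell $P$ have probability at most $M\lambda(P)$. Then \eqref{eq:funnel} holds with $\sigma=p/M$.
\end{observation}

The main theorem uses only the measurability of $\step$. It holds for an arbitrary space $\Y$ and an arbitrary distribution of inputs.

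\begin{theorem}
\label{thm:main}
$\sieve(\D,R,N)$ stops after at most $(R+2)N$ propagations. If $\D$ contains a $(p,\sigma)$-funnel of cost $\bar c$ and $R\ge\ell/\sigma$, then it returns a solution of cost at most $\bar c$ with probability at least $1-(R+2)e^{-pN}$. In particular, for suitable $R$ and $N$, failure probability $\eta\in(0,1/2]$ is achieved with
\[
O\Big(\frac{\ell}{p\sigma}\log\frac{\ell}{\sigma\eta}\Big)
\]
propagations.
\end{theorem}

Asymptotic optimality requires assumptions on the system.

\begin{assumption}[Regularity]
\label{as:lip}
The functions $f$ and $g$ are Lipschitz on $\dR^d\times\U$, and $\U$ is compact and convex with nonempty interior.
\end{assumption}

\begin{assumption}[Critical subsystem]
\label{as:split}
After invertible linear changes of the state and control coordinates, we have $x=(\xi,z)\in\dR^\kappa\times\dR^{d-\kappa}$ and $\U=\U'\times\U''\subset\dR^{D'}\times\dR^{d-\kappa}$, and for $u=(u',u'')$,
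\[
\dot\xi=f_1(\xi,u'),\quad \dot z=f_2(x,u')+u'',\quad g=g(\xi,u').
\]
\end{assumption}

Every system satisfies Assumption~\ref{as:split} with $\kappa=d$ and $D'=D$. The planner knows neither the coordinates nor $\kappa$, and the obstacles may couple $\xi$ and $z$ arbitrarily.

\begin{definition}
A solution has \emph{clearance} $(\eps,\delta)$ if each of its states remains in $\F$, and its last state remains in $\Xgoal$, whenever $\xi$ is displaced by at most $\eps$ and $z$ by at most $\delta$.
\end{definition}

\begin{theorem}
\label{thm:ao}
Let Assumptions~\ref{as:lip} and~\ref{as:split} hold, put $\alpha=\kappa+D'+2$, and fix $\delta\in(0,1]$ and $T,\Delta t>0$. There are constants $a,b>0$ with the following property. Let $0<\eps\le\delta$, and let $\pi$ be a solution of duration at most $T$ with clearance $(\eps,\delta)$ and $\cost(\pi)+\eps\le\cmax$. Suppose that its control is piecewise constant, with pieces of duration at least $\Delta t$. Then for all $k\ge8$, \aosieve satisfies
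\[
\Pr[\cost(\pi_k)>\cost(\pi)+\eps]\le\frac{a}{\eps^{\kappa+2}}\exp\Big(-\frac{b\,\eps^\alpha k}{\log^3k}\Big).
\]
\end{theorem}

The constants do not depend on $\eps$, but they may be exponential in $d$ and $T$. Since $\cost(\pi_k)$ is nonincreasing, Assumption~\ref{as:lip} alone implies that its limit is almost surely at most the cost of any solution with positive clearance, piecewise-constant control and cost below $\cmax$. This is the AO property established for \aorrt in~\cite{K20}.

The next theorem shows that each of the factors $\ell$, $1/p$ and $1/\sigma$ is needed. A \emph{tree planner} is any randomized algorithm that calls $\step$ only at the root or at outputs of earlier calls. It may know $\D$, $p$ and $\sigma$, and it may choose its inputs adaptively.

\begin{theorem}
\label{thm:lower}
Let $n\ge12$ be an integer, $0<p\le1/8$, and $0<\sigma\le1/(4\log n+24)$. There are finite spaces $\Y,\Omega$ and a dictionary with $\ell\le n+\log(1/\sigma)$ for which the following holds. For every tree planner that makes at most
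\[
\frac{n}{1024\,p\sigma(\log n+6)}
\]
calls, there is a deterministic map $\step$ with a $(p,\sigma)$-funnel on which the planner reaches the goal with probability less than $1/2$.
\end{theorem}

\subsection{Properties of the closing rule}
\label{sec:closing}

The following two lemmas hold for every sequence of new vertices, however it is generated.

\begin{lemma}
\label{lem:few}
At most $R+1$ vertices are kept.
\end{lemma}

\begin{proof}
Call a cell \emph{large} if $R\lambda(P)>1$ and \emph{small} otherwise. Let $\lambda_0$ be the total mass of the large cells. There are at most $R\lambda_0$ of them, and each receives at most one kept vertex.

The total score starts at one and is never negative. When \textsc{close} closes a cell $P$, the total grows by $R\lambda(P)\phi(P)\le R\lambda(P)$. This happens only for small cells, and at most once for each, so the increases sum to at most $R(1-\lambda_0)$. When \textsc{close} returns, every small open cell has load at least one. Keeping a vertex in a small cell therefore lowers the total by at least one. Hence at most $1+R(1-\lambda_0)$ vertices are kept in small cells.
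\end{proof}

\begin{lemma}
\label{lem:open}
As long as a shape $K$ contains no kept vertex, the union $Z$ of its closed cells satisfies $\lambda(Z)<\ell/R$.
\end{lemma}

\begin{proof}
The score of $K$ has never been set to zero, and every cell of $Z$ was closed by \textsc{close}. Since $1+t\ge2^t$ on $[0,1]$,
\[
\psi(K)=\frac1{|\cH|}\prod_{P\subseteq Z}(1+R\lambda(P))\ge\frac{2^{R\lambda(Z)}}{|\cH|}.
\]
The score is initially at most one. It is multiplied, by a factor of at most two, only when $\psi(K)\le\phi(P)<1$. Thus $\psi(K)<2$, which gives $R\lambda(Z)<\ell$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:few}, at most $R+2$ vertices are expanded, including the root. This bounds the number of propagations.

Define the \emph{rank} of a vertex as the largest $i<m$ for which it lies in $K_i$, if there is one. The root has a rank. An expansion of a vertex of rank $i\le m-2$ \emph{fails} if $K_{i+1}$ contains no kept vertex when the expansion ends. An expansion of a vertex of rank $m-1$ fails if none of its trials ends in $K_m$.

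Consider a trial from a vertex of rank $i\le m-2$, and condition on everything before it. Suppose that $K_{i+1}$ contains no kept vertex. By Lemma~\ref{lem:open}, its closed part $Z$ has mass less than $\ell/R\le\sigma$. By \eqref{eq:funnel}, with probability at least $p$ the trial lands in an open cell of $K_{i+1}$ and is kept. Hence the expansion fails with conditional probability at most $(1-p)^N$. The same bound holds for rank $m-1$. So with probability at least $1-(R+2)e^{-pN}$, no expansion fails.

On this event, take an expanded vertex of maximum rank $i$. If $i\le m-2$, then some vertex in $K_{i+1}$ is kept and therefore expanded, contrary to maximality. Thus $i=m-1$, and a solution of cost at most $\bar c$ is recorded.

For the last statement of the theorem take $R=\ell/\sigma$ and $N=\lceil p^{-1}\ln((R+2)/\eta)\rceil$. \qed

\medskip
The anytime version needs none of the parameters $r,p,\sigma$.

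\begin{corollary}
\label{cor}
Suppose that $\E_r$ contains a $(p,\sigma)$-funnel of cost $\bar c$. Let $k\ge8$ and $B=k/(8\log^2k)$. If $B\ge2^r$, then
\[
\Pr[\cost(\pi_k)>\bar c]\le\frac{4\ell}{\sigma}\exp\Big(-\frac{p\sigma B}{2\ell}\Big).
\]
\end{corollary}

\begin{proof}
We may assume $B\ge2\ell/\sigma$, since otherwise the bound exceeds one. A run in stage $s$ makes at most $2^{s+1}$ propagations, so the first $s$ stages make at most $s^22^{s+2}$. Let $s$ be maximal with $s^22^{s+2}\le k$. Then $k<(s+1)^22^{s+3}$ and $s+1\le\log k$, so $2^s>B$. Choose $j\ge1$ with $\ell/\sigma\le2^j\le2\ell/\sigma$. Then $r,j\le s$, and we apply Theorem~\ref{thm:main} to the run $\sieve(\E_r,2^j,2^{s-j})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ao}}

We construct a funnel of ellipsoids that are thin in the critical coordinates and the cost, and wide in $z$. Their radii grow along $\pi$, as in the erratum to~\cite{K19}. Throughout this proof, implicit constants are independent of $\eps$ and $\pi$.

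Write $y=(\zeta,z)$ with $\zeta=(\xi,c)$, and define the norms
\[
|y|_*^2=\frac{\|\zeta\|^2}{\eps^2}+\frac{\|z\|^2}{\delta^2},\qquad
|u|_*^2=\frac{\|u'\|^2}{\eps^2}+\frac{\|u''\|^2}{\delta^2}.
\]
The derivative of $\zeta$ does not depend on $z$ or $u''$, and $\eps\le\delta$. Hence the augmented field $(f,g)$ is Lipschitz in each argument for these norms, with a constant $\Lambda\ge1$ independent of $\eps$. Let $S$ bound $\|(f,g)\|$ on $\X\times\U$, and put $\Gamma=4+S$.

Let $\tau=\min\{\Delta t,\Tprop/2,1/(4\Lambda)\}$. Cut $\pi$ into $m\le T/\tau$ pieces with constant controls $u_i$ and durations $t_i\in[\tau,2\tau]$, for $0\le i<m$. Let $y_0,\dots,y_m$ be their endpoints in $\Y$, and set $\rho_i=\frac\tau2(4\Gamma)^{i-m}$.

Let $r\ge1$ be minimal such that the cells of $\E_r$ have diameter at most $\rho_0\eps$ in the coordinates $(\zeta,z)$. Then $2^r=O(1/\eps)$, and the cells have $|\cdot|_*$-diameter at most $\rho_0$. For $0<i<m$, let $K_i$ be the union of the cells whose centers are within $|\cdot|_*$-distance $\rho_i/2$ of $y_i$. This is a shape of $\E_r$. Since $\rho_0\le\rho_i/4$, every $y\in\Y$ satisfies
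\begin{equation}
|y-y_i|_*\le\tfrac{\rho_i}{4}\ \Rightarrow\ y\in K_i\ \Rightarrow\ |y-y_i|_*\le\rho_i.
\label{eq:sandwich}
\end{equation}
Let $K_0$ and $K_m$ be as in Definition~\ref{def:funnel}, with $\bar c=\cost(\pi)+\eps$.

Fix $i<m$ and $y\in K_i$. Call an input \emph{suitable} if
\[
\|u'-u_i'\|\le\rho_i\eps,\quad\|u''-u_i''\|\le\rho_i\delta,\quad 0\le t_i-t\le\rho_i\eps.
\]
As $\U'$ and $\U''$ are convex bodies, this has probability $\Omega(\eps^{D'+1})$. By Gr\"onwall's inequality, the motion produced by a suitable input stays within $|\cdot|_*$-distance
\[
(\rho_i+4\Lambda\tau\rho_i)\,e^{2\Lambda\tau}\le4\rho_i\le1
\]
of the $i$th piece of $\pi$. It is therefore collision free and has cost at most $\bar c$. Stopping early adds at most $S\rho_i$ to this distance, so the motion ends within $\Gamma\rho_i=\rho_{i+1}/4$ of $y_{i+1}$. Its endpoint lies in $K_{i+1}$, by \eqref{eq:sandwich} if $i+1<m$ and by the clearance if $i+1=m$.

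Next we bound the spread. Fix suitable $u'$ and $t$, which determines the evolution of $\zeta$. Two values of $u''$ that differ by $v$ produce motions whose difference satisfies $\|\Delta z(s)\|\le se^{\Lambda s}\|v\|$. Since $\Lambda t\le1/2$,
\[
\|\Delta z(t)-tv\|\le\int_0^t\Lambda se^{\Lambda s}\|v\|\,ds\le\tfrac t2\|v\|.
\]
As $t\ge\tau/2$, we get $\|\Delta z(t)\|\ge\tau\|v\|/4$. The values of $u''$ that lead to a given cell thus form a set of diameter $O(\eps)$. So each cell receives an $O(\eps^{d-\kappa})$ fraction of the suitable inputs; this is also trivially true when $\kappa=d$. Each cell has mass $\Omega(\eps^{d+1})$. Hence there is $\sigma=\Omega(\eps^{\kappa+1})$ such that a union of cells of mass below $\sigma$ receives at most half of the suitable inputs. We have obtained a funnel with $p\sigma=\Omega(\eps^\alpha)$.

If $B\ge2^r$, then \eqref{eq:ell} gives both $\ell=O(\log k)$ and $\ell=O(1/\eps)$, and the theorem follows from Corollary~\ref{cor}. Otherwise $k/\log^2k=O(1/\eps)$, and the claimed bound exceeds one once $a$ is large enough. \qed

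\subsection{Proof of Theorem~\ref{thm:lower}}

We build many parallel lanes, only one of which ends at the goal. Progress in a lane is recorded by hidden parities, about which the planner learns almost nothing from its first $n/2$ vertices there.

Put $q=8p$ and $\mu=\lceil\log n\rceil+3$. Let $G$ be the largest power of two with $4G(\mu+2)\sigma\le1$. Then $G>1/(8\sigma(\mu+2))$, so the number $k$ of calls is at most $nG/(16q)$.

The space consists of a goal state, a complete binary tree with root $\yinit$ and $G$ leaves, and one \emph{lane} for each leaf. A lane has $\mu$ \emph{layers}, each a copy of $\mathbb F_2^n$. All costs are zero, and each state is a cell. The goal, each tree node and each layer have mass $1/(G(\mu+2))\ge4\sigma$, and the mass of a layer is shared equally by its states. The shapes are the tree nodes and, in each layer, the sets $\{v:\langle a,v\rangle=1\}$ for $a\ne0$. Hence $|\cH|\le2^n/(4\sigma)$, as required.

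Choose a secret lane uniformly, and for each layer choose an independent uniform $a\ne0$. A state $v$ of that layer is \emph{good} if $\langle a,v\rangle=1$ and \emph{bad} otherwise. We first define a Markov chain. With probability $1-q$ it returns $\bot$. Otherwise it moves
\begin{itemize}
\item from an inner tree node to a uniform child;
\item from a leaf, or a good state outside the last layer, to a uniform state of the next layer of the lane;
\item from a bad state outside the last layer to a uniform bad state of the next layer;
\item from a good state of the last layer of the secret lane to the goal.
\end{itemize}
In all remaining cases it returns $\bot$.

A set of mass below $\sigma$ contains no tree node and less than a quarter of any layer. So the path to the secret lane, followed by the good sets of that lane, satisfies \eqref{eq:funnel} with $q/4=2p$ in place of $p$.

To obtain a deterministic map, let $\Omega$ be a large finite set with the uniform distribution, and draw each value $\step(y,\omega)$ independently from the chain. With probability at least $1/2$, every transition occurs with at least half of its expected frequency, and then the map has a $(p,\sigma)$-funnel. We may assume that the planner never repeats a call, so it observes the Markov chain. It now suffices to show that it reaches the goal of the chain with probability less than $1/4$.

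Run the planner on the chain in which no lane is secret. Call a lane \emph{solved} if a good state of its last layer is generated. This run is independent of the secret lane, and it agrees with the true run until the goal is reached. The success probability is therefore at most the expected fraction of solved lanes.

The expected number of generated vertices is at most $qk\le nG/16$. Hence the expected fraction of lanes that receive more than $n/2$ vertices is at most $1/8$.

Now fix a lane and consider its first $\lfloor n/2\rfloor$ vertices. We may generate each of them in two steps. First we toss a fair coin, and label the vertex good if the coin shows heads and its parent is good or is the leaf. Then we draw its state uniformly among the states with that label.

Condition on all earlier states and labels and on the new label, and suppose that $s$ vertices of the lane came earlier. The vector $a$ of the relevant layer is uniform among the nonzero solutions of a linear system of rank at most $s$. Let $v$ lie outside the span of the earlier states of this layer. Exactly half of all solutions give $v$ the new label, so $v$ is drawn with probability at least
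\[
\big(\tfrac12-2^{s-n}\big)2^{1-n}=(1-2^{s+1-n})2^{-n}.
\]
The span has at most $2^s$ elements. So the new state is within total variation distance $3\cdot2^{s-n}$ of uniform.

Summing over $s$, we can couple these vertices, except with probability $3\cdot2^{-n/2}\le3/64$, with an experiment in which the states are uniform and independent of the coins. In that experiment the planner's choices are also independent of the coins. Each vertex of the last layer is then good with probability $2^{-\mu}$, and one of them is good with probability at most $\frac n22^{-\mu}\le1/16$.

In total, the success probability is at most $\frac18+\frac3{64}+\frac1{16}<\frac14$. \qed

\section{Practical aspects of SIEVE}
\label{sec:practical}

We discuss how \sieve combines with other planners and heuristics, and what its bookkeeping costs.

\medskip\noindent\textbf{Hybrid planning.}
Any other planner may offer reachable vertices to lines 9--11 of Algorithm~\ref{alg:sieve} between trials. Lemmas~\ref{lem:few} and~\ref{lem:open} hold for arbitrary sequences, and the proof of Theorem~\ref{thm:main} conditions on the past. The theorem therefore remains valid for the propagations made by \sieve itself.

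\medskip\noindent\textbf{Many heuristics.}
Suppose that we have $H$ measurable heuristics on $\Y$, each taking at most $m$ values. Take their sublevel sets as shapes, the atoms of this family as cells, and relative volume as mass. If the sublevel sets of one heuristic lead from the root to the goal with steps as in Observation~\ref{obs}, then $\tilde O(Mp^{-2}\log(2Hm))$ propagations suffice. Alternating among the heuristics would give the useful one a fraction $1/H$ of the budget.

\medskip\noindent\textbf{Running time.}
The scores change at most $|\cP|$ times. Recomputing all loads after each change takes $O(|\cP|^2|\cH|)$ arithmetic operations in total, and involves no propagation or collision check. The shapes of $\E_r$ can be listed by constructing an arrangement of $|\cP|$ hyperplanes in the space of coefficients~\cite{Ede87}. Stage $s$ of \aosieve makes at least $2^{s-1}$ propagations, so the bookkeeping for the first $k$ propagations takes $k^{O(d^3)}$ operations. This is polynomial for fixed $d$, but a direct implementation would be impractical. For general dictionaries, a gap between time and propagations is unavoidable under a standard assumption.

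\begin{proposition}
If one-way functions exist, then no tree planner reaches the goal with probability $1/2$, in time polynomial in $\ell/(p\sigma)$, on all instances with a $(p,\sigma)$-funnel. This holds even if states have $O(\ell)$ bits and membership in a shape can be tested in time polynomial in $\ell$.
\end{proposition}

\begin{proof}
One-way functions yield a pseudorandom family of Boolean functions $\Phi_a$ with $n$-bit keys $a$~\cite{Gol01}. Use the construction of Theorem~\ref{thm:lower} with $G=q=1$ and $\mu=n$, and call a state $v$ of layer $i$ good if $\Phi_a(i,v)=1$. The shapes are the good sets of all keys and layers, so $\ell=O(n)$; add singletons if necessary to make $\ell=\Theta(n)$.

For all but a negligible fraction of the keys, between a third and two thirds of each layer is good, since otherwise sampling would distinguish $\Phi_a$ from a random function. For these keys the tabulated map has, with probability at least $1/2$, a funnel with $p=1/12$ and $\sigma=1/(6n+12)$.

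Given oracle access to $\Phi_a$, the chain can be simulated with negligible error, using at most $n$ rounds of rejection sampling per call. Replace the oracle by a random function. Unless some state is drawn twice, the states shown to the planner are then independent of their labels. So a polynomial-time planner succeeds with probability at most $\mathrm{poly}(n)2^{-n}$. By pseudorandomness, its success probability with $\Phi_a$ is negligible as well.
\end{proof}

\section{Comparison with AO-RRT}
\label{sec:compare}

We compare the two planners analytically on a vehicle with bounded velocity that crosses an empty corridor in minimum time. Let $d\ge2$ and $L=9d^2$, write $x=(\xi,z)$ with $\xi\in\dR$, and set
\begin{gather*}
\X=[-1,L]\times[0,1]^{d-1},\quad \U=[\tfrac12,1]\times[-1,1]^{d-1},\\
\dot x=u,\quad g\equiv1,\quad \Tprop=7,\quad \xinit=(0,\tfrac12,\dots,\tfrac12).
\end{gather*}
The free space is the interior of $\X$ and the goal is $\{\xi>L-1\}$. Fix any $\cmax\ge L$. The infimum of the costs of solutions is $c^*=L-1$.

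In each iteration, \aorrt~\cite[Algorithm~1]{K20} samples $\Y$ uniformly, selects the nearest vertex under \eqref{eq:dist}, and applies an independent uniform input. It adds the result to its tree if the motion is collision free.

\begin{theorem}
\label{thm:sep}
On this problem, \aosieve almost surely has $\cost(\pi_k)=c^*+O(k^{-1/4}\log k)$ as $k\to\infty$. For any fixed $w_x,w_c>0$, the probability that \aorrt finds a solution of cost at most $c^*+k^{-2/d}$ in $k$ iterations tends to zero.
\end{theorem}

For the first claim, note that Assumption~\ref{as:split} holds with $\kappa=D'=1$, so $\alpha=4$. For $\eps\le1/4$, applying $u=(1,0,\dots,0)$ for time $c^*+2\eps$ gives a solution with clearance $(\eps,1/4)$. Take $\eps=Ck^{-1/4}\log k$ in Theorem~\ref{thm:ao}. For large $C$ the failure probabilities are summable, and the Borel--Cantelli lemma applies.

For the second claim we show that \aorrt soon fills the corridor with moderately good vertices. These shrink the Voronoi cells of the very good vertices, which are then selected too rarely to form a long chain. From now on, constants may depend on $d$, $\cmax$ and the weights.

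Put $w=w_c/w_x$ and $\beta=w/(1+w)$. Define the \emph{progress} $\theta=(\xi+wc)/(1+w)$ and the \emph{excess} $e=c-\xi$. Up to the factor $w_x$, the squared distance \eqref{eq:dist} equals $\Delta^2+\beta(e-e')^2$, where
\[
\Delta^2=(1+w)(\theta-\theta')^2+\|z-z'\|^2 .
\]
An edge adds $t(1-u_1)\ge0$ to the excess, so all vertices have $e\ge0$. It adds between $0$ and $7$ to the progress.

Let $J=L/3-2$. For $1\le i\le J$, let $W_i=[3i,3i+3]\times[0,1]^{d-1}$ in the coordinates $(\theta,z)$. For $\rho$ a negative power of two, tile $W_i$ by cubes of side $\rho$. Given a constant $A_i$, call $W_i$ \emph{$\rho$-covered} if over each of its cubes there is a vertex of excess at most $A_i\rho^2$.

\begin{lemma}
\label{lem:cover}
There are positive constants $A_1,\dots,A_J,\gamma,\rho_0$ such that the following holds for $\rho\le\rho_0$ and $0\le i<J$. If $i=0$ or $W_i$ is $\rho$-covered, then for each cube of $W_{i+1}$ the next iteration adds a vertex over it, of excess at most $A_{i+1}\rho^2$, with probability at least $\gamma\rho^{d+2}$.
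\end{lemma}

\begin{proof}
We first show that, with probability $\Omega(1)$, the selected vertex has $e=O(\rho^2)$ and $\theta\in[3i-\frac12,3i+\frac32]$.

Let $i=0$, and let $z_0$ be the $z$-component of the root. Every vertex satisfies $\xi\ge c/2$ and $\|z-z_0\|_\infty\le c$. The samples $(\hat\xi,\hat z,\hat c)$ with $\hat\xi\le-1/2$ and $\|\hat z-z_0\|_1+w\hat c\le1/4$ have positive probability. For such a sample and every vertex,
\[
\hat\xi\xi+\langle\hat z-z_0,z-z_0\rangle+w\hat cc\le0,
\]
so the root is the nearest vertex.

Let $i\ge1$. The points with progress in $[3i,3i+1]$ and excess $-h\in[-1,-\frac12]$ lie in $\Y$ and are sampled with positive probability. Compare the selected vertex, of excess $e$, with the covering vertex in the cube of the sample. This gives
\[
\Delta^2+\beta(e+h)^2\le(d+w)\rho^2+\beta(A_i\rho^2+h)^2 .
\]
Since $e\ge0$ and $h\ge1/2$, we obtain $e=O(\rho^2)$ and $\Delta=O(\rho)$, as required.

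It remains to choose the input. We have $u_1\ge1-\rho^2$ with probability $2\rho^2$, and then the edge adds at most $7\rho^2$ to the excess. This determines $A_{i+1}$ from $A_i$. The progress needed to reach the cube is between $3/2$ and $13/2$. For small $\rho$, the durations that achieve it form an interval of length at least $\rho$ inside $[1,7]$. For each of them, the values of $(u_2,\dots,u_d)$ that reach the cube fill a cube of side at least $\rho/7$ inside $[-1,1]^{d-1}$. Almost all of these motions are collision free, by convexity.
\end{proof}

Let $\eps=k^{-2/d}$. Call a vertex \emph{critical} if $e\le\eps$ and $\theta\in[4,L-4]$.

\begin{lemma}
\label{lem:voronoi}
Let $\rho_0$ be small enough and $\sqrt\eps\le\rho\le\rho_0$. If $W_1,\dots,W_J$ are $\rho$-covered, then any given critical vertex is selected with probability $O(\rho^d)$.
\end{lemma}

\begin{proof}
Let $\hat y\in\Y$ lie in the Voronoi cell of the critical vertex $y$. Suppose first that the progress of $\hat y$ is in $[3,L-3]$. Both $y$ and the covering vertex in the cube of $\hat y$ have excess $O(\rho^2)$, and the excess of $\hat y$ is bounded. Comparing their squared distances from $\hat y$ gives $\Delta(\hat y,y)=O(\rho)$. Such points $\hat y$ occupy volume $O(\rho^d)$.

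If the progress of $\hat y$ is outside $[3,L-3]$, then by convexity the Voronoi cell contains a point of $\Y$ with progress $3$ or $L-3$. That point has $\Delta\ge1$ from $y$, which contradicts the previous bound when $\rho_0$ is small.
\end{proof}

We now finish the proof of Theorem~\ref{thm:sep}. Consider the powers of two $\rho\in[k^{-1/(d+2)},\rho_0]$, all of which satisfy $\rho\ge\sqrt\eps$. Put
\[
n_\rho=J\lceil3\gamma^{-1}\rho^{-(d+2)}\ln k\rceil .
\]
Apply Lemma~\ref{lem:cover} to $W_1,\dots,W_J$ in turn, and take a union bound over the cubes and the scales. With probability $1-O(k^{-2}\log k)$, for each of these $\rho$, all the sets $W_i$ are $\rho$-covered by iteration $n_\rho$. We call these requirements \emph{deadlines}.

Suppose that all deadlines before iteration $n$ were met, an event that depends only on earlier iterations. Then a given critical vertex is selected in iteration $n$ with conditional probability at most $q_n$. Here $q_n=O(\rho^d)$ for the smallest of our scales with $n_\rho<n$, by Lemma~\ref{lem:voronoi}, and $q_n=1$ if there is no such scale. The scale $\rho$ is used for at most $n_{\rho/2}$ of the first $k$ iterations. Hence
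\[
\sum_{n\le k}q_n=O\Big(\sum_\rho\rho^{-2}\log k\Big)=O(k^{2/(d+2)}\log k).
\]
A random input adds at most $\eps$ to the excess with probability
\[
\nu=\Pr[t(1-u_1)\le\eps]=O(k^{-2/d}\log k).
\]

All vertices of a solution of cost at most $c^*+\eps$ have excess at most $\eps$. Since $L-8\ge7d^2$, such a solution contains $d^2$ consecutive edges, each of which starts at a critical vertex and adds at most $\eps$ to the excess. Fix the iteration $n_0$ that creates the first of these vertices, and the iterations $n_1<\dots<n_{d^2}$ that create the edges. By successive conditioning, the probability that this happens and all deadlines are met is at most $\prod_{j\ge1}\nu q_{n_j}$. Summing over the choices of iterations gives at most
\[
k\Big(\nu\sum_{n\le k}q_n\Big)^{d^2}=O\big(k^{1-4d/(d+2)}\log^{2d^2}k\big),
\]
which tends to zero. \qed

\section{Discussion}
\label{sec:discussion}

When successful steps are spread out, a tree planner need not be told which metric suits the problem. Up to logarithmic factors, the worst-case number of propagations is $\ell/(p\sigma)$, where $\ell$ is the number of bits needed to name one candidate region. This gives an answer, in terms of propagations, to the question of automatic metric selection raised in~\cite{K20}. It also shows that changing only the rule for selecting vertices can improve the exponent of convergence by an unbounded factor.

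The main open problem is computational. We have not implemented \sieve, and we do not know whether its scores can be maintained implicitly for ellipsoids at a cost close to that of a nearest-neighbor query. The hardness result of Section~\ref{sec:practical} does not cover this dictionary.

The instances of Theorem~\ref{thm:lower} are abstract simulators. For smooth differential equations the factor $\ell$ may be avoidable.

Finally, for an underactuated system a single constant control reaches only a low-dimensional surface, which limits $\sigma$. Theorem~\ref{thm:main} allows inputs made of several constant pieces. These can spread more widely, but they succeed less often, and the best number of pieces remains to be determined.

\end{document}
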